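\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\upperbox}{\overline{\dim}_{\mathrm{B}}}
\newcommand{\dimS}{\dim_{\mathrm{S}}}
\newcommand{\dcov}{\delta^{\mathrm{cov}}_{n,\gamma}}
\newcommand{\eps}{\varepsilon}

\title{Generalization at the Edge of Stability:\\ A Short Proof by Volume}
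\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer run with a large learning rate may settle on a fractal attractor. Tuci, Korkmaz, \c{S}im\c{s}ekli and Birdal bound the worst generalization gap on this attractor by its \emph{sharpness dimension}, which is computed from the singular values of one update. We give a short, self-contained proof of their theorem. Instead of covering ellipsoids, we track the volume of a neighborhood of the attractor. This volume obeys a one-step inequality with an arbitrarily small loss, so Birkhoff's theorem bounds the Minkowski dimension directly. Derivatives of iterates, exterior powers, subadditive limits and bounded distortion are not needed. The generalization theorem is proved under its original hypotheses, with explicit constants. For the intermediate dimension bound we control the second derivative near the attractor, and not only on it. A counterexample shows that this bound is false without such a correction.
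\end{abstract}

\section{Introduction}

Gradient descent on neural networks often runs at the \emph{edge of stability}, where its update map expands some directions \citep{cohen2021}. The iterates then need not converge, and a generalization guarantee has to cover the whole set that they explore. \citet{tuci2026} model this set as the attractor of a random dynamical system. Their main result (Theorem~4.5) bounds the worst generalization gap on the attractor in terms of the sharpness dimension.

Nearly all of their proof goes into comparing the Minkowski and sharpness dimensions. They approximate the image of a small ball by an ellipsoid and cover it by new balls. Each update costs a factor $3^d$ in the count and a factor $2$ in the radius, and these losses change the exponent. To remove them, the argument is repeated for blocks of $m$ updates. Sending $m$ to infinity takes exterior powers, Fekete's lemma and a distortion assumption. The limiting exponents must then be compared with the one-step exponents in the statement. This suggests a question:

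\medskip
\emph{Can a bound that mentions only one update be proved by analyzing only one update?}
\medskip

\noindent It can, once the number of balls is replaced by the volume of their union.

\paragraph{Contributions.}
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item \textbf{One-Step Volume Inequality}: We bound the volume of a neighborhood of $f(K)$ by that of a neighborhood of $K$, times a product of truncated singular values and a factor as close to $1$ as we wish (Lemma~\ref{lem:step}).
\item \textbf{Dimension and Generalization Bounds}: Multiplying these inequalities gives the dimension bound (Thm.~\ref{thm:dim}). Hoeffding's inequality then leads to the main theorem (Thm.~\ref{thm:main}). The whole proof is App.~\ref{app:proofs}, and it imports no dimension estimate or generalization bound.
\item \textbf{A Corrected Hypothesis}: The dimension bound as printed in \citet[Theorem~B.3]{tuci2026} fails for a smooth planar attractor (Prop.~\ref{prop:counter}). This is why Thm.~\ref{thm:dim} controls the second derivative on a neighborhood. The main theorem needs no change of hypotheses.
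\end{itemize}

\section{Related Work}

\paragraph{Generalization bounds.}
Fractal dimensions of optimization trajectories were linked to generalization by \citet{simsekli2020}. \citet{hodgkinson2022} and \citet{dupuis2024} handle the dependence on the data through total mutual information, and \citet{tuci2026} quote their statistical estimate from the latter work. Our Lemma~\ref{lem:stat} is the standard covering and change-of-measure argument of this literature, included with its proof.

\paragraph{Dimension of attractors.}
Ellipsoid coverings go back to \citet{douady1980}. Box dimension bounds for deterministic maps were proved by \citet{hunt1996} and \citet{gelfert2003}. For random invariant sets, \citet{crauel1998} and \citet{debussche1998} treat Hausdorff dimension, and \citet{langa2006} treat box dimension. The last is the closest predecessor of Thm.~\ref{thm:dim}. Logarithmic integrability of the linearization error is a hypothesis from this line of work, and the use of recurrence is due to Langa and Robinson. For iterated function systems, \citet{feng2020} already avoid distortion assumptions. They lose a factor $(2d)^d$ per step and remove it by passing to iterates, which is the stage that our proof eliminates.

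\paragraph{Volumes of neighborhoods.}
Following \citet{wolf2001}, \citet{monzavi2014} bound the box dimension of invariant sets through volumes of neighborhoods. Those bounds involve the determinant and one extreme singular value. To reach the intermediate singular values we use an easy case of the Kneser--Poulsen problem, which asks whether a union of balls shrinks when the centers move closer. For contractions, Lemma~\ref{lem:linear} follows from \citet{csikos1998} or from \citet[Theorem~1.3]{bezdek2017}, and we use the slicing argument of the latter. What we add is its localization to nonlinear maps with almost no loss, and the resulting proof of the dimension bound.

\section{Preliminaries}

\paragraph{Learning setup.}
Let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ and let $\ell:\R^d\times\mathcal Z\to\R$ be a loss. The worst generalization gap on a nonempty compact set $K\subset\R^d$ is
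\[
\G_S(K):=\sup_{w\in K}\Big(\E_{Z\sim\mu}\,\ell(w,Z)-\frac1n\sum_{i=1}^n\ell(w,Z_i)\Big).
\]
The total mutual information $I_\infty(X,Y)\in[0,\infty]$ is the logarithm of $\sup_E \Prob_{X,Y}(E)/(\Prob_X\otimes\Prob_Y)(E)$, the supremum being over measurable sets.

\paragraph{Random dynamical systems.}
The algorithmic noise $\omega$ is independent of $S$. It lives on a probability space $(\Omega,\mathcal F,\Prob)$ with an invertible, measure-preserving, ergodic map $\theta$. A $C^2$ \emph{random dynamical system} (RDS) is given by a measurable family of $C^2$ maps $f_\omega:\R^d\to\R^d$, with cocycle $\phi(t,\omega,\cdot)=f_{\theta^{t-1}\omega}\circ\dots\circ f_\omega$. For stochastic gradient descent (SGD), $\theta$ shifts the sequence of minibatches and $f_\omega$ is one update.

\paragraph{Random attractors.}
A random nonempty compact set $\A(\omega)$ is \emph{invariant} if $f_\omega(\A(\omega))=\A(\theta\omega)$ almost surely. It is a \emph{pullback attractor} if in addition, almost surely, $\operatorname{dist}(\phi(t,\theta^{-t}\omega,x),\A(\omega))\to0$ as $t\to\infty$, uniformly for $x$ in bounded sets. We write $\A_S$ when the system depends on the data.

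\paragraph{Coverings and volumes.}
Let $\ball(x,r)$ denote the open Euclidean ball. For a bounded set $K$, put
\[
K_r:=\bigcup_{x\in K}\ball(x,r),\qquad V(K,r):=\vol(K_r),\qquad
\upperbox K:=\limsup_{\delta\to0}\frac{\log\N(K,\delta)}{\log(1/\delta)},
\]
where $\N(K,\delta)$ is the least number of closed balls of radius $\delta$ that cover $K$. The singular values of a matrix $M$ are $\sigma_1(M)\ge\dots\ge\sigma_d(M)$.

\section{Theoretical Results}

\paragraph{Sharpness.}
The following definition and two assumptions are those of \citet{tuci2026}.

\begin{definition}[Sharpness Dimension]\label{def:sd}
Let $a_k(\omega):=\sup_{x\in\A(\omega)}\sigma_k(Df_\omega(x))$ and $\lambda_k:=\E\log a_k$. As in the original definition, these logarithms are taken to be integrable. A \emph{transition index} is an integer $j^*\in\{1,\dots,d-1\}$ with $\sum_{k\le j^*}\lambda_k\ge0>\sum_{k\le j^*+1}\lambda_k$. When one exists, $\lambda_{j^*+1}<0$, and we set
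\[
\dimS\A:=j^*+\frac{\lambda_1+\dots+\lambda_{j^*}}{|\lambda_{j^*+1}|}\in[1,d).
\]
\end{definition}

\begin{assumption}[Bounded Lipschitz Loss]\label{ass:loss}
For every $z$, the function $\ell(\cdot,z)$ is $L$-Lipschitz with values in $[0,B]$.
\end{assumption}

\begin{assumption}[Regular Random Dynamics]\label{ass:dyn}
Each dataset $S$ determines a $C^2$ RDS with a unique pullback attractor $\A_S$, and the following hold. All suprema and infima are over $x\in\A_S(\omega)$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item \emph{Non-singularity}: $\inf\sigma_d(Df_\omega(x))>0$ almost surely.
\item \emph{Integrability}: $\E\sup\log\|Df_\omega(x)\|<\infty$ and $\E\sup\log\|D^2f_\omega(x)\|<\infty$.
\item A transition index exists.
\item \emph{Bounded distortion}: for each $j$, the function $p_t(\omega,x):=\sum_{k\le j}\log\sigma_k(D\phi(t,\omega,x))$ satisfies $\E[\sup p_t-\inf p_t]=o(t)$.
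\end{enumerate}
\end{assumption}

We never use (i) or (iv). They are listed because the counterexample below satisfies them too.

\paragraph{Complexity of random attractors.}
Taylor's formula involves the segment between two points of the attractor, and this segment may leave the attractor. For the dimension bound we therefore take the second half of (ii) in the following form:
\begin{equation}\label{eq:N}\tag{N}
\|D^2f_\omega\|\le H(\omega)\ \text{ on }\A(\omega)_{1/H(\omega)},\quad\text{for some random variable }H\ge1\text{ with }\E\log H<\infty .
\end{equation}
This is automatic for a deterministic $C^2$ map, as in gradient descent. It holds for SGD if the loss has bounded third derivatives. Since there are finitely many minibatches, it also holds for SGD if $\A(\omega)$ stays in a bounded set independent of $\omega$.

\begin{theorem}[Minkowski Dimension Bound]\label{thm:dim}
Let $\A$ be an invariant random compact set of a $C^2$ RDS. If a transition index exists and \eqref{eq:N} holds, then $\upperbox\A(\omega)\le\dimS\A$ almost surely.
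\end{theorem}

The proof of \citet[Theorem~B.3]{tuci2026} also bounds $D^2f_\omega$ on a neighborhood, but uses only that this bound is finite. Its Step~3 needs a radius that is small depending on $\omega$. Its Step~4 applies that estimate along the whole orbit of $\omega$ without checking the smallness again. The gap cannot be closed under the printed hypotheses.

\begin{proposition}\label{prop:counter}
There is a smooth RDS on $\R^2$ that satisfies all of Assump.~\ref{ass:dyn}, yet $\dimS\A<1.14$ and $\upperbox\A(\omega)=2$ for every $\omega$.
\end{proposition}

\paragraph{Generalization bounds.}
The main theorem of \citet{tuci2026} states that inequality \eqref{eq:main} below holds for some constant $C$ and all $\delta$ under some positive threshold. We specify both. Let $\dcov$ be the largest $\delta_0\in[0,1]$ such that, with probability at least $1-\gamma$ over $(S,\omega)$,
\begin{equation}\label{eq:cov}
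\log\N(\A_S(\omega),\delta)\le2\dimS\A_S\,\log(1/\delta)\qquad\text{for all }0<\delta<\delta_0 .
\end{equation}
The maximum exists by continuity of measure. The original argument selects its threshold so that \eqref{eq:cov} holds, so that threshold is at most $\dcov$.

\begin{theorem}[Generalization via Sharpness Dimension]\label{thm:main}
Suppose that Assumps.~\ref{ass:loss} and~\ref{ass:dyn} hold, and let $\zeta,\gamma\in(0,1)$. Set $C:=1/8$ and $\delta_{n,\gamma}:=\max\{\dcov,e^{-n/16}\}>0$. With probability at least $1-\zeta-\gamma$ over $(S,\omega)\sim\mu^{\otimes n}\otimes\Prob$, for all $0<\delta<\delta_{n,\gamma}$,
\begin{equation}\label{eq:main}
\G_S(\A_S(\omega))\le2L\delta+2B\sqrt{\frac{4\dimS\A_S\,\log(1/\delta)}{n}}
+\frac{I_\infty(\A_S(\omega),S)+\log(1/\zeta)}{\sqrt n}+\frac{CB^2}{\sqrt n}.
\end{equation}
For $\delta<\dcov$, the second term may be divided by $4$. If moreover \eqref{eq:N} holds for each $S$, then $\dcov>0$.
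\end{theorem}

The two thresholds play different roles. Below $e^{-n/16}$ the right side of \eqref{eq:main} exceeds $B$, so the mere existence of a threshold needs no dynamics. This is why the original statement survives Prop.~\ref{prop:counter}. The substance of the theorem is that \eqref{eq:main} holds up to the geometric scale $\dcov$, and that the dynamics make this scale positive. We prove these claims as well.

\begin{proof}[Proof sketch]
Stretching one coordinate of a set by $\sigma$ multiplies $V(\cdot,r)$ by at most $\max\{1,\sigma\}$. The singular value decomposition extends this to linear maps, and averaging over a sliding window extends it to $C^2$ maps. Thus one update multiplies the radius by $b=a_{j^*+1}$ and the volume by at most about $J=\prod_k\max\{b,a_k\}$. By Birkhoff's theorem, the Minkowski dimension is at most $d-\E\log J/\E\log b$, which equals $\dimS\A$. A union bound over a cover finishes the argument. App.~\ref{app:proofs} has the details.
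\end{proof}

\section{Conclusion}

The sharpness dimension compares two rates: the decay of the volume of a neighborhood of the attractor, and the decay of its radius. Tracking these two quantities directly gives the right exponent from a single update, so no constant has to be removed by passing to iterates.

\paragraph{Limitations \& future work.}
Like the original argument, ours gives no quantitative lower bound on $\dcov$ and no control of $I_\infty$. Both would be needed to make \eqref{eq:main} informative at a given sample size. Our proof also relies on Lebesgue measure, so it does not replace covering arguments in infinite dimension.

\appendix
\section*{Appendix}
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item \textbf{Appendix~\ref{app:background}} states the classical facts that we use.
\item \textbf{Appendix~\ref{app:proofs}} proves Thms.~\ref{thm:dim} and~\ref{thm:main}.
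\item \textbf{Appendix~\ref{app:counter}} constructs the counterexample. Neither theorem depends on it.
\end{itemize}

\section{Theoretical Background}\label{app:background}

\paragraph{Birkhoff's theorem.}
Write $\omega_i:=\theta^{-i}\omega$. If $g\in L^1(\Prob)$, then $\frac1t\sum_{i=1}^tg(\omega_i)\to\E g$ almost surely. Equivalently, almost surely as $T\to\infty$,
\begin{equation}\label{eq:birkhoff}
\sum_{i=1}^tg(\omega_i)=t\,\E g+o(T)\qquad\text{uniformly in }0\le t\le T.
\end{equation}
Taking differences gives $\max_{1\le i\le T}|g(\omega_i)|=o(T)$.

\paragraph{Hoeffding's inequality.}
The average of $n$ independent variables with values in $[0,B]$ falls more than $s\ge0$ below its mean with probability at most $e^{-2ns^2/B^2}$.

\paragraph{From volume to dimension.}
Take a maximal $2\delta$-separated subset of $K$. The $2\delta$-balls around its points cover $K$, while the open $\delta$-balls are disjoint and lie in $K_\delta$. Hence $\N(K,2\delta)\vol(\ball(0,\delta))\le V(K,\delta)$, and so
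\begin{equation}\label{eq:minkowski}
\upperbox K\le d+\limsup_{\delta\to0}\frac{\log V(K,\delta)}{\log(1/\delta)}.
\end{equation}

\paragraph{Measurability.}
Compact sets carry the Hausdorff metric. As the statement of the main theorem presupposes, the maps and the attractor are jointly measurable in $(S,\omega)$. The function $\N(K,\delta)$ is lower semicontinuous in $K$ and monotone in $\delta$. The events below that quantify over $\delta$ are therefore measurable, since rational $\delta$ suffice.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Volume Estimates}

\begin{lemma}[Linear maps]\label{lem:linear}
For every bounded $K\subset\R^d$, every $M\in\R^{d\times d}$ and all $b,r>0$,
\[
V(MK,br)\le V(K,r)\prod_{k=1}^d\max\{b,\sigma_k(M)\}.
\]
\end{lemma}

\begin{proof}
Since $V(MK,br)=b^dV(b^{-1}MK,r)$, we may take $b=1$. Orthogonal maps preserve $V$. By the singular value decomposition it therefore suffices to treat one coordinate at a time, say $M=\operatorname{diag}(\sigma,1,\dots,1)$ with $\sigma\ge0$.

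Fix a line parallel to the first axis. If $\ball(x,r)$ meets it in the interval $(x_1-h,x_1+h)$, then $\ball(Mx,r)$ meets it in $(\sigma x_1-h,\sigma x_1+h)$. If one of these balls misses the line, so does the other. The slice of $K_r$ is a countable disjoint union of open intervals. For $x\in K$, the interval $(x_1-h,x_1+h)$ lies in one of them, say $(c-l,c+l)$, so
\[
|\sigma x_1-\sigma c|+h\le\max\{1,\sigma\}\,(|x_1-c|+h)\le\max\{1,\sigma\}\,l .
\]
The slice of $(MK)_r$ is thus covered by the intervals with centers $\sigma c$ and half-lengths $\max\{1,\sigma\}\,l$. Sum their lengths and integrate over the lines.
\end{proof}

\begin{lemma}[One update]\label{lem:step}
Let $K\subset\R^d$ be compact, and let $f:\R^d\to\R^d$ be $C^2$ with $\|D^2f\|\le H$ on $K_{1/H}$. Let $b>0$, and suppose that $\prod_k\max\{b,\sigma_k(Df(x))\}\le J$ for all $x\in K$. Then, for $\eps\in(0,1)$,
\[
V(f(K),br)\le(1+\eps)^{2d}J\,V(K,r)\qquad\text{whenever}\quad0<r\le\eps^3\,\frac{\min\{1,b\}}{2H}.
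\]
\end{lemma}

\begin{proof}
Put $R:=r/\eps$ and $K^z:=K\cap\ball(z,R)$ for $z\in\R^d$. If $K^z$ is nonempty, pick $x\in K^z$. Then $K^z\subset\ball(x,2R)\subset K_{1/H}$. By Taylor's formula, $f$ differs on $K^z$ from its affine approximation at $x$ by at most $2HR^2\le\eps br$. Lemma~\ref{lem:linear} now gives
\begin{equation}\label{eq:local}
V(f(K^z),br)\le V\big(Df(x)K^z,(1+\eps)br\big)\le(1+\eps)^dJ\,V(K^z,r).
\end{equation}
For empty $K^z$, both ends of \eqref{eq:local} vanish.

We integrate over $z$. A point of $f(K)_{br}$ lies in $\ball(f(x),br)$ for some $x\in K$, and hence in $f(K^z)_{br}$ for every $z\in\ball(x,R)$. On the other hand, $y\in(K^z)_r$ forces $y\in K_r$ and $z\in\ball(y,R+r)$. The conditions $y\in f(K^z)_{br}$ and $y\in(K^z)_r$ are open in $(y,z)$, so Fubini's theorem applies and yields
\[
\int V(f(K^z),br)\,dz\ge\vol(\ball(0,R))\,V(f(K),br),\qquad
\int V(K^z,r)\,dz\le\vol(\ball(0,R+r))\,V(K,r).
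\]
The two balls have volume ratio $(1+\eps)^d$. Together with \eqref{eq:local}, this proves the claim.
\end{proof}

\subsection{Minkowski Dimension Bound}

\begin{proof}[Proof of Thm.~\ref{thm:dim}]
\textbf{Step 1: Rates.}
Let $D:=\dimS\A$ and $\chi:=-\lambda_{j^*+1}>0$. Define the random variables
\[
b:=a_{j^*+1},\qquad J:=\prod_{k=1}^d\max\{b,a_k\}=a_1\cdots a_{j^*}\,b^{\,d-j^*},\qquad q:=\frac{\min\{1,b\}}{2H}.
\]
Their logarithms are integrable, and Dfn.~\ref{def:sd} gives
\[
\E\log b=-\chi,\qquad\E\log J=-(d-D)\chi<0.
\]
Choose $v<\infty$ such that $F:=\{\omega:V(\A(\omega),1)\le v\}$ has positive probability. Fix $\omega$ in the set of full measure on which invariance and \eqref{eq:N} hold at every $\omega_i$, and \eqref{eq:birkhoff} holds for $\log b$, $\log J$, $\log q$ and $\mathbf 1_F$.

\smallskip\noindent\textbf{Step 2: Radii.}
Fix $\eps\in(0,1/2)$ and write $\delta=e^{-\chi T}$, where $T\to\infty$ through the reals. By \eqref{eq:birkhoff} for $\mathbf 1_F$, for every large $T$ there is an integer $t\in[(1-2\eps)T,(1-\eps)T]$ with $\omega_t\in F$. Set $r_0:=\delta$ and $r_i:=r_{i-1}/b(\omega_i)$. Uniformly in $1\le i\le t$,
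\[
\log r_i=-\chi(T-i)+o(T)\le-\eps\chi T+o(T),\qquad\text{while}\qquad\log q(\omega_i)=o(T).
\]
For large $T$ we therefore have $r_i\le\eps^3q(\omega_i)\le1$ for all these $i$.

\smallskip\noindent\textbf{Step 3: Volumes.}
Since $f_{\omega_i}(\A(\omega_i))=\A(\omega_{i-1})$, Lemma~\ref{lem:step} gives
\[
V(\A(\omega_{i-1}),r_{i-1})\le e^{2d\eps}J(\omega_i)\,V(\A(\omega_i),r_i),\qquad1\le i\le t.
\]
Multiply these inequalities and use $V(\A(\omega_t),r_t)\le v$ to obtain
\[
\log V(\A(\omega),\delta)\le2d\eps t+\sum_{i=1}^t\log J(\omega_i)+\log v
\le2d\eps T-(1-2\eps)(d-D)\chi T+o(T).
\]
As $\log(1/\delta)=\chi T$, inequality \eqref{eq:minkowski} shows that $\upperbox\A(\omega)\le d+2d\eps/\chi-(1-2\eps)(d-D)$. Let $\eps\to0$.
\end{proof}

\subsection{Generalization via Sharpness Dimension}

Write $W:=\A_S(\omega)$ and $u:=I_\infty(W,S)+\log(1/\zeta)>0$. We may assume $u<\infty$, since otherwise \eqref{eq:main} holds trivially.

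\begin{lemma}[Covering bound]\label{lem:stat}
Under Assump.~\ref{ass:loss}, with probability at least $1-\zeta$, for all $\delta>0$,
\[
\G_S(W)\le\Phi(W,\delta):=2L\delta+B\sqrt{\frac{\log\N(W,\delta)+u}{2n}}.
\]
\end{lemma}

\begin{proof}
First let $K$ be deterministic. Moving $w$ to the nearest center of a minimal $\delta$-cover changes its generalization gap by at most $2L\delta$. Hoeffding's inequality and a union bound over the centers show that $\{\G_S(K)>\Phi(K,\delta)\}$ has probability at most $e^{-u}$. As $\delta$ varies, these events are superlevel sets of one random variable, so the same bound holds for $\{\G_S(K)>\inf_\delta\Phi(K,\delta)\}$. By Fubini's theorem, the set of such pairs $(K,S)$ has measure at most $e^{-u}$ under $\Prob_W\otimes\Prob_S$. Under $\Prob_{W,S}$ its measure is at most $e^{I_\infty(W,S)-u}=\zeta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
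With probability at least $1-\zeta-\gamma$, the conclusion of Lemma~\ref{lem:stat} holds together with \eqref{eq:cov} for $\delta_0=\dcov$. On this event, for every $\delta<\dcov$,
\[
\G_S(W)\le2L\delta+B\sqrt{\frac{\dimS\A_S\,\log(1/\delta)}{n}}+B\sqrt{\frac{u}{2n}} .
\]
Since $B\sqrt{u/2}\le u+B^2/8$, this implies \eqref{eq:main} with its second term divided by $4$. For $\delta<e^{-n/16}$, the second term of \eqref{eq:main} is at least $B$ because $\dimS\A_S\ge1$, whereas $\G_S(W)\le B$ always. So \eqref{eq:main} holds for all $\delta<\delta_{n,\gamma}$.

Finally, assume \eqref{eq:N} for each $S$. By Thm.~\ref{thm:dim} and Fubini's theorem, $\upperbox W\le\dimS\A_S<2\dimS\A_S$ almost surely. The events \eqref{eq:cov} with $\delta_0=1/k$ therefore increase to an event of probability one. One of them has probability at least $1-\gamma$, and so $\dcov>0$.
\end{proof}

\section{Additional Results}\label{app:counter}

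The attractor in Prop.~\ref{prop:counter} is a fan of curves. The vertical derivative on it is always $1/2$, but rare updates pull very close curves apart. The large derivatives that this requires occur between the curves, where Assump.~\ref{ass:dyn} imposes nothing.

\begin{proof}[Proof of Prop.~\ref{prop:counter}]
Let $\Omega$ be the $2$-adic integers with the ordinary integers removed, equipped with Haar measure and the ergodic map $\theta\omega=\omega+1$. Let $k_m(\omega)\in\{0,\dots,2^m-1\}$ be the residue of $\omega$ modulo $2^m$. The \emph{level} of the update from $\omega$ to $\theta\omega$ is the $2$-adic valuation of $\omega+1$, which is finite.

\smallskip\noindent\textbf{Step 1: The set.}
For $m\ge1$, choose smooth functions $\psi_m$ that are positive on $(2^{-m-1},2^{-m+1})$ and zero elsewhere, with $\sum_m\|\psi_m\|_{C^2}\le1/10$. Put $g_\omega:=\sum_m2^{-k_m(\omega)}\psi_m$, so that $0\le g_\omega(x)\le x/10$ for $x\ge0$. Since $g_\omega\ge\sum_i2^{-2^i}\psi_i$, there are constants $\kappa_m\in(0,2^{-m-1})$ with $g_\omega\ge\kappa_m$ on $[2^{-m-1},2^{-m}]$ for all $\omega$. Let $N_m:=\lceil\kappa_m^{-m}\rceil$ and
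\[
\A(\omega):=\bigcup_{m\ge1}\Big\{(x,c\,g_\omega(x)):\ 0\le x\le2^{-m},\ c\in\{0,\tfrac1{N_m},\tfrac2{N_m},\dots,1\}\Big\}.
\]
The pieces shrink to the origin, so this set is compact, and it depends continuously on $\omega$. For each $s>0$, its part in $\{x\ge s\}$ consists of finitely many disjoint compact graphs, labeled by $c$. That part is determined by a number of binary digits of $\omega$ that depends only on $s$.

Taking $x=2^{-m-1}+i\kappa_m/N_m$ and $c=i'/N_m$ with $1\le i,i'\le N_m$ gives $N_m^2$ points of $\A(\omega)$ at mutual distances at least $\kappa_m/N_m\ge N_m^{-1-1/m}$. Hence $\upperbox\A(\omega)=2$.

\smallskip\noindent\textbf{Step 2: The maps near the set.}
Consider an update of level $m$. For $i>m$ the residue $k_i$ increases by one, and for $i\le m$ it drops from $2^i-1$ to $0$. Thus
\[
h_m:=g_{\theta\omega}-\tfrac12g_\omega=\sum_{1\le i\le m}(1-2^{-2^i})\psi_i ,
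\]
which vanishes for $x\le2^{-m-1}$. Choose $c_\omega\in C_c^\infty(\R^2)$ equal to $c$ near the graph labeled $c$ in $\A(\omega)\cap\{x\ge2^{-m-2}\}$, for each label $c$. Set
\[
F_\omega(x,y):=\big(x,\ y/2+c_\omega(x,y)h_m(x)\big).
\]
Near each point $(x,c\,g_\omega(x))$ of $\A(\omega)$, this map equals $(x,y/2+c\,h_m(x))$. So $F_\omega(\A(\omega))=\A(\theta\omega)$, and on $\A(\omega)$ we have
\[
DF_\omega=\begin{pmatrix}1&0\\ \beta&1/2\end{pmatrix}\ \text{ with }|\beta|\le\tfrac1{10},\qquad\|D^2F_\omega\|\le\tfrac1{10}.
\]
This gives (i) and (ii). Also $\sigma_1\in[1,1.1]$ and $\sigma_2=1/(2\sigma_1)\le1/2$, with equality at the origin. Therefore $0\le\lambda_1\le\log1.1$ and $\lambda_2=-\log2$. Condition (iii) holds with $j^*=1$, and $\dimS\A\le1+\log_21.1<1.14$. A product of $t$ such matrices has diagonal $(1,2^{-t})$ and lower-left entry of size at most $1/5$. Its norm lies in $[1,1.2]$ and its determinant is $2^{-t}$, which gives (iv).

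\smallskip\noindent\textbf{Step 3: Attraction.}
We now alter the maps away from $\A(\omega)$, by induction on the level $m$. Suppose that the lower levels use finitely many maps, with a common Lipschitz constant $\Lambda\ge1$. Put $\rho:=2^{-m}\Lambda^{-2^m}$, and consider an update of level $m$.

Let $U$ be the square $(-\rho/2,\rho/2)^2$ together with thin disjoint open strips along the finitely many graphs of $\A(\theta\omega)$ that leave it. Then $\A(\theta\omega)\subset U\subset\A(\theta\omega)_\rho$. The set $U$ is simply connected, so there is a diffeomorphism $\Psi:U\to\R^2$. Take $\xi\in C_c^\infty(U)$ equal to $1$ near $\A(\theta\omega)\cup[0,\rho/4]^2$, extend $\xi\Psi$ by zero, and define
\[
f_\omega:=\Psi^{-1}\circ(\xi\Psi)\circ F_\omega .
\]
This map is smooth and Lipschitz, agrees with $F_\omega$ near $\A(\omega)$, and sends all of $\R^2$ into $\A(\theta\omega)_\rho$. By Step~1, the choices of $c_\omega,U,\Psi,\xi$ at level $m$ can be made to depend on a fixed finite number of digits of $\omega$. So level $m$ also uses finitely many maps, and $\omega\mapsto f_\omega$ is measurable.

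Every $\omega\in\Omega$ has infinitely many nonzero binary digits. If the coefficient of $2^m$ is $1$, then the update arriving at $\omega-k_m(\omega)$ has level $m$, and the next $k_m(\omega)<2^m$ updates have lower level. By the choice of $\rho$,
\[
\phi(t,\theta^{-t}\omega,\R^2)\subset\A(\omega)_{2^{-m}}\qquad\text{for all }t>k_m(\omega).
\]
Hence $\A$ is a pullback attractor. It is almost surely unique: by recurrence, any invariant random compact set lies in a fixed ball at infinitely many past times, and is therefore contained in every pullback attractor.
\end{proof}

\end{document}
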